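# Optimal Sketches for Subspaces of Gradients from a Nearly Logarithmic Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schioppa proved that the lookup-free sketch AFFD preserves the norm of a fixed vector in $\mathbb R^N$ with $O(\varepsilon^{-2}\log(1/\delta)\log^2(N/\delta))$ rows. We determine the true failure exponent of AFFD, and then give a lookup-free sketch with a stronger guarantee. It preserves a whole $d$-dimensional subspace with the optimal $O(\varepsilon^{-2}(d+\log(1/\delta)))$ rows. It is specified by $O(\log N+L\log^3(L/\varepsilon))$ random bits, where $L=\log(d/(\varepsilon\delta))$. For constant $\varepsilon$ and polynomially small $\delta$, it runs in near-linear time and uses $O(\log N(\log\log N)^3)$ bits for every $d$. The best previous bound known to us is $O(\log^2N)$, and $\Omega(\log N)$ bits are necessary.

## 1 Introduction

**Overview.** Training data attribution and Hessian analysis require storing many gradients or Hessian vector products (HVPs). Schioppa [19] compresses them with sketches that avoid memory lookups. The main guarantee there, Theorem 3.2, says that AFFD with $D$ rows distorts a fixed norm by more than $\varepsilon$ with probability at most
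$$\delta_1+2\exp\Big(-\frac{C\varepsilon^2D}{4\log^2(2N/\delta_1)}\Big)\qquad\text{for every }\delta_1>0 .$$
We strengthen this guarantee in the number of rows, the set of vectors preserved, and the size of the stored sketch.

**Motivation.** Eigenvalue computations need control of all linear combinations of many vectors. The bound above and a net argument give this only at a cost cubic in their number. AFFD also stores two random diagonals as long as the model. The Kronecker sketch QK of [19] stores much less, but its guarantee needs a dimension exponential in the number of factors. Our contributions are as follows.

1. *The true tail of AFFD.* Its worst-case failure exponent is $\Theta(\varepsilon\sqrt D)$ (Theorem 1). This sharpens the bound above and shows that optimal dimension requires a different sketch.
2. *Optimal subspace sketches from a short seed.* This is our main result (Theorem 2). The case $d=1$ is the guarantee of [19] without the factor $\log^2(2N/\delta_1)$.
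3. *Near-optimality of the seed.* It exceeds the minimum by a factor of at most $O(\log^3(L/\varepsilon))$ (Theorem 3).

The table gives orders of magnitude for constant $\varepsilon$, $\delta=N^{-\Theta(1)}$ and $d=N^{\Omega(1)}$.

| Result | Rows | Random bits |
|---|---|---|
| AFFD bound [19] with a net | $d^3$ | at least $N$ |
| Kane–Meka–Nelson [12] with a net | $d$ | $d\log d$ |
| Bounded independence [7] | $d$ | $\log^2N$ |
| **Theorem 2** | $d$ | $\log N(\log\log N)^3$ |
| Lower bound | $d$ | $\log N$ |

**Paper organization.** Section 2 reviews earlier work. Section 3 explains the design and states the theorems. Section 4 gives applications, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Related Work

**Fast sketches.** Hadamard preconditioning is due to Ailon and Chazelle [1]. Fast transforms of optimal dimension for finite sets appear in [2, 11]. For circulant and Toeplitz sketches, which are close relatives of AFFD, a squared logarithm is sufficient [22] and necessary [10]. Theorem 1 adapts these arguments and the $\ell_4$ method of [2] to AFFD.

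**Subspace embeddings.** Nelson and Nguyen [16] proved that $\Omega(\min\{N,\varepsilon^{-2}(d+\log(1/\delta))\})$ rows are necessary. Chenakkod, Dereziński, Dong and Rudelson [6, 7] obtained $O(d/\varepsilon^2)$ rows with sparse matrices. Yang [23] did so with two randomized Hadamard transforms. Our auxiliary Lemma 8 is a lookup-free variant of the approach of [6, 7], based on [4].

**Saving randomness.** For one vector, Kane, Meka and Nelson [12] use $O(\log N+\log(1/\delta)\log(\log(1/\delta)/\varepsilon))$ bits. We borrow their idea of increasing the independence as the number of random variables decreases; see also [13]. For subspaces, the constructions of [7, 15] use trace moments of order about $\log d$, each order costing about $\log d$ bits or more. A similar trade-off between independence and size occurs in spectral sparsification [8]. We know of no earlier explicit construction with $O(d)$ rows and $o(\log^2d)$ random bits.

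**Ideas used in the proofs.** Lemma 1 is a block form of the decoupling and Khintchine argument for random paving [5, 20]. The trace count in Lemma 5 follows the proof that signs and Hadamard matrices produce asymptotic freeness [3]. Reusing one recursive object in several positions is inspired by Nisan's generator [17].

## 3 Design Principles for Short-Seed Sketches

**AFFD and the sketching property.** The property studied in [19] is
$$\Pr\big(\,|\|\Phi x\|_2-\|x\|_2|\ge\varepsilon\|x\|_2\big)\le\delta\qquad\text{for every }x\ne0. \tag{1}$$
Let $H_n$ be the orthogonal Walsh–Hadamard matrix, and let $R_D$ keep the first $D$ coordinates. For powers of two $D\le N$, AFFD is
$$\sqrt{N/D}\;R_DH_N\Pi_2G\,\Pi_1H_NB .$$
Here $B$ and $G$ are diagonal, with independent sign and standard Gaussian entries respectively. The matrices $\Pi_1,\Pi_2$ permute indices within each Kronecker factor of $H_N$.

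We ask instead that, for every $V\in\mathbb R^{N\times d}$ with orthonormal columns,
$$\Pr\big(\|V^T\Phi^T\Phi V-I\|>\varepsilon\big)\le\delta, \tag{2}$$
where $\|\cdot\|$ is the operator norm. For $d=1$ this implies (1).

**Flattening blocks.** Two randomized Hadamard transforms make every entry of a traceless matrix small. We continue with factors $(H_mB)\otimes I$ for rapidly decreasing $m$, which make larger and larger blocks small in operator norm. Later factors need more independence but have fewer signs, so each costs $O(L)$ bits. This reduces the dimension to $d(L/\varepsilon)^{O(1)}$.

**Diluting outliers.** The map $(x_1,x_2)\mapsto x_1+Ux_2$, with $U$ orthogonal, halves the dimension. Its error is governed by a matrix of the form $X^TUY$. Low trace moments show that few singular values of this matrix are too large, but they cannot exclude all outliers.

We therefore combine several randomly rotated copies of the same $U$. Each copy has a thin space of outliers, and flattening shows that these spaces are almost orthogonal. The outliers then do not add up, while normalization shrinks each of them. Repeating this removes them.

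**Theoretical results.** We first identify what AFFD itself can achieve. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** *For $0<\varepsilon\le1$, AFFD satisfies (1) with $\delta=4\exp(-c\varepsilon\sqrt D)$. If all its Kronecker factors have size at most $\sqrt D$, then some input has failure probability at least $c\exp(-C\varepsilon\sqrt D)$.*

Call a sketch *lookup-free* if it is assembled from sign diagonals, Hadamard transforms along tensor factors, block-diagonal sign matrices, and slices and sums of contiguous blocks. Time counts arithmetic operations, including the finite-field operations that expand the seed.

**Theorem 2.** *Let $1\le d\le N$, $0<\varepsilon,\delta\le1/2$ and $L=\ln(d/(\varepsilon\delta))$. There is an explicit lookup-free sketch satisfying (2) with*
$$D=O\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)\ \text{ rows and }\ O\big(\log N+L\log^3(L/\varepsilon)\big)\ \text{ random bits.}$$
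*Given the seed, $\Phi$ and $\Phi^T$ can be applied in time*
$$O\big(N\log N+L^9\min\{N,\ d(L/\varepsilon)^{41}\}\big).$$

The number of rows is optimal by [16]. The seed is close to optimal by the following elementary bound.

**Theorem 3.** *If a sketch with $D<N$ rows and $s$ random bits satisfies (2) with $\varepsilon<1$ and $\delta<1/3$, then*
$$2^s\ge\max\{N/D,\ d/\delta,\ (2\varepsilon)^{-1/2}\}.$$
*For $D$ as in Theorem 2, this gives $s=\Omega(\log N+L)$.*

## 4 Extending the Use of the Sketch

**Attribution scores.** Suppose some gradients span a space of dimension $d$. With probability $1-\delta$, all $x,y$ in that span satisfy
$$|\langle\Phi x,\Phi y\rangle-\langle x,y\rangle|\le\varepsilon\|x\|_2\|y\|_2 .$$
This covers all reweightings of the examples, including those chosen after seeing the sketches.

**Eigenvalues from sketched HVPs.** Let $\mathcal H=V\Lambda V^T$ be symmetric of rank $d$, and put $K=V^T\Phi^T\Phi V$. The nonzero eigenvalues of $\Phi\mathcal H\Phi^T$ are those of $K^{1/2}\Lambda K^{1/2}$. By (2) and Ostrowski's theorem, with probability $1-\delta$ they equal those of $\mathcal H$ up to factors $1\pm\varepsilon$, signs included.

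## 5 Conclusions and Limitations

A lookup-free sketch can preserve a subspace of any dimension with the optimal number of rows and a nearly logarithmic seed. The result is asymptotic: the constants are very large, and we report no experiments.

The time matches the $O(N\log N)$ of AFFD when $d(L/\varepsilon)^{50}\le N$, and is $O(N\log N+NL^9)$ in general. The seed improves on bounded independence when $\log d\gg\log^3(L/\varepsilon)$. For a single vector, the seed bound of [12] is better than ours. We leave open whether the factor $\log^3(L/\varepsilon)$ can be removed.

## A Appendix: Theory

### A.1 Standard tools

For a random scalar or matrix, write $[Z]_k=(\mathbb E\|Z\|^k)^{1/k}$. We use repeatedly that
$$[\max_{i\le J}\|Z_i\|]_k\le e\max_i[Z_i]_{k+\ln J}.$$
Below, $\sigma,\sigma'$ are independent vectors of independent signs, $k\ge2$, and matrices have at most $n$ rows and columns.

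- **(T1) Concentration** [21]. If $f$ is convex and $\rho$-Lipschitz, then $[f(\sigma)-\mathbb Ef]_k\le C\rho\sqrt k$. The same holds for standard Gaussian vectors.
- **(T2) Bonami and Hanson–Wright** [18, 21]. A polynomial of degree $a$ in signs satisfies $[f]_k\le k^{a/2}[f]_2$. For signs or Gaussians, $[\sigma^TA\sigma-\operatorname{tr}A]_k\le C(\sqrt k\|A\|_F+k\|A\|)$.
- **(T3) Decoupling** [9, Theorem 8.11]. For matrices $K_{ij}$, we have $[\sum_{i\ne j}\sigma_i\sigma_jK_{ij}]_k\le4[\sum_{i,j}\sigma_i\sigma'_jK_{ij}]_k$.
- **(T4) Matrix Khintchine** [21]. Put $\varsigma(Z)^2=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$. If $Z=\sum\sigma_iA_i$, then $[Z]_k\le C\sqrt{k+\log n}\,\varsigma(Z)$.
- **(T5) Intrinsic freeness** ([4, Theorem 1.2] and Gaussian concentration). If $Z$ has centered jointly Gaussian entries and $v(Z)^2=\sup_{\|T\|_F=1}\mathbb E\langle Z,T\rangle^2$, then $[Z]_k\le C\varsigma(Z)+C(\log^{3/2}n+\sqrt k)\,v(Z)$.

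A vector of $n$ signs that are $k$-wise independent costs $O(k\log n)$ bits: evaluate a random polynomial of degree less than $k$ over a binary field and keep one bit of each value. This takes $O(n\log n)$ field operations [14]. Distinct sign vectors have independent seeds unless reuse is specified.

Suppose the entries of $Z$ have degree at most two in each of several sign vectors, $Z$ has at most $n$ columns, and $k$ is even. If $[Z]_k\le\theta$ for fully independent signs, then $2k$-wise independent signs give
$$\Pr(\|Z\|>t\theta)\le n\,t^{-k}. \tag{3}$$
Indeed, $\mathbb E\operatorname{tr}(Z^TZ)^{k/2}\le n\theta^k$, and this expectation is the same for both distributions.

### A.2 The tail of AFFD: Theorem 1

**Step 1: Reduction to a weighted sum.** We have $\sqrt{N/D}\,R_DH_N=\mathbf 1_{N/D}^T\otimes H_D$. Fix a unit vector $x$, put $u=H_NBx$, and condition on $B$ and the permutations. Then $\|\Phi x\|_2^2$ has the law of $\sum_{b\le D}w_b\gamma_b^2$. The $\gamma_b$ are independent standard Gaussians. The $w_b$ are the squared norms of $u$ on the classes of a partition into $D$ equal parts, which depends only on the permutations.

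**Step 2: The upper bound.** Let $p\ge1$, and write $x=x'+x''$, where $x'$ keeps the $\lceil p\rceil$ largest coordinates. Then $\|HBx'\|_4^4\le\|HBx'\|_\infty^2\le2p/N$, and $\|x''\|_4^4\le1/p$.

As a function of the signs, $\|HBx''\|_4$ is convex with mean at most $(3/N)^{1/4}$. It is $(pN)^{-1/4}$-Lipschitz, by Hölder's inequality and the interpolation bound $\|H\|_{4/3\to4}\le N^{-1/4}$. So (T1) gives, with probability $1-e^{-p}$,
$$\|w\|_2^2\le(N/D)\|u\|_4^4\le Cp/D .$$
By (T2) and the triangle inequality, $[w_b]_k\le2k/D$. Hence $\max_bw_b\le C(p+\ln D)/D$ with probability $1-e^{-p}$. Gaussian Hanson–Wright now gives, with total probability at least $1-4e^{-p}$,
$$\big|\|\Phi x\|_2^2-1\big|\le C\big(p/\sqrt D+p(p+\ln D)/D\big).$$
Take $p=c\varepsilon\sqrt D$. If this is less than one, the claim is trivial.

**Step 3: The lower bound.** Let $D'$ be the largest product of trailing factor sizes that is at most $D$. Then $D'\ge\sqrt D$. Let $s$ be the largest power of two at most $\max\{1,\varepsilon\sqrt D\}$, and let $x$ be the unit vector that is constant on the first $s$ coordinates and zero elsewhere.

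With probability $2^{-s}$ we have $Bx=x$. In that case $u$ is a constant vector tensored with a vector in $\mathbb R^{D'}$ having $D'/s$ equal nonzero entries. The permutations respect this tensor decomposition. Thus exactly $\nu=D/s$ weights are nonzero, they are equal, and $\|\Phi x\|_2^2\sim\chi^2_\nu/\nu$.

The event $\sum_{b\le\nu}\gamma_b^2\ge(1+3\varepsilon)\nu$ has probability at least $c$ when the variances are $1+3\varepsilon$. That law has relative entropy at most $9\varepsilon^2\nu/4$ with respect to the standard one. So the event has standard probability at least $ce^{-C\varepsilon^2\nu}$. Since $\varepsilon^2\nu\le2\varepsilon\sqrt D$ and $(1+\varepsilon)^2\le1+3\varepsilon$, the claim follows. ∎

### A.3 Conventions for Theorem 2

Pad $N$ to a power of two. Enlarging the subspace, replace $d$ by the least power of two that is at least $d+\ln(1/\delta)$. Fix a large absolute constant $C_0$. Let $D$ and $N_0$ be the least powers of two with
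$$D\ge C_0d/\varepsilon^2,\qquad N_0\ge C_0d^2/(\varepsilon^2\delta).$$
If $D\ge N$, use the identity. Otherwise put
$$q=\lceil10\ln(N_0/\delta)\rceil=O(L),\qquad h=\ln(q/\varepsilon),\qquad m_*=(q/\varepsilon)^{40}.$$

In the lemmas, all ambient dimensions and numbers of blocks are powers of two, and $n\le N_0\le e^{q/10}$. Their constants do not depend on $C_0$. We may therefore assume that $q$ exceeds any required constant. A *contraction* is a matrix of norm at most one; all contractions below have at most $n$ columns.

### A.4 Flattening blocks

Split $\mathbb R^n$ into $m$ equal consecutive blocks, and let $B=\operatorname{diag}(\sigma_1,\dots,\sigma_m)\otimes I$. Write $X_i$ for the row blocks of $X$, and $M_{ij}$ for the blocks of a square matrix $M$. For contractions $X,Y$, applying (T4) to $\sum_i\sigma_iX_i^TY_i$ gives
$$[X^TBY]_k\le C\sqrt{k+\log n}\;\max_i\max\{\|X_i\|,\|Y_i\|\}. \tag{4}$$

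**Lemma 1.** *Let $X,Y,M$ be contractions with $\|X_i\|,\|Y_i\|\le a$ and $\|M_{ij}\|\le\mu$ for all $i,j$. For independent signs,*
$$[X^TBMBY]_k\le C(k+\log n)(a+\mu).$$

*Proof.* The terms with $i=j$ sum to $X^T\operatorname{diag}(M_{ii})Y$, which has norm at most $\mu$. By (T3), the others contribute at most $4[X^TBMB'Y]_k$.

Condition on $B'$ and apply (4) to the contractions $X$ and $MB'Y$. It remains to bound $\max_i\|(MB'Y)_i\|$. The $i$th block row of $M$ is a contraction with blocks of norm at most $\mu$. A second application of (4) gives
$$[\max_i\|(MB'Y)_i\|]_k\le C\sqrt{k+\log n}\,(a+\mu).\qquad∎$$

**Lemma 2.** *Let $M$ be a symmetric traceless contraction. Let $E=HB_2HB_1$, where each $B_i$ has $n$ signs that are $2k$-wise independent and $k$ is even. With probability at least $1-n^2t^{-k}$, all entries of $EME^T$ are at most $3kt/\sqrt n$ in absolute value.*

*Proof.* First take independent signs. For any symmetric contraction $A$,
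$$(HBABH)_{ij}=\sum_aH_{ia}H_{ja}A_{aa}+\sum_{a\ne b}H_{ia}H_{jb}A_{ab}\sigma_a\sigma_b .$$
Since $\|A\|_F\le\sqrt n$, (T2) bounds $[\,\cdot\,]_k$ of the second sum by $k\sqrt{2/n}$.

For $A=M$ and $i=j$, the first sum vanishes. So the diagonal entries of $M'=HB_1MB_1H$ obey the same bound. For $A=M'$, the first sum is a signed average of those entries. Hence $[(EME^T)_{ij}]_k\le3k/\sqrt n$. Apply (3) to each entry. ∎

**Lemma 3.** *Let $q^{40}\le m\le n$. There is a random orthogonal $F$, with seed $O(q\log q)$ and time $O(n\log n)$, with the following property. For every symmetric traceless contraction $M$, all $m^2$ blocks of $FMF^T$ have norm at most $m^{-1/4}$, except with probability $e^{-2q}$.*

*Proof.* **Step 1: Entries.** Use Lemma 2 with $t=n^{1/16}$ and $k=2\lceil32q/\ln n\rceil$. Except with probability $e^{-3q}$, all entries become at most $n^{-3/8}$. This costs $O(q)$ bits.

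**Step 2: Merging blocks.** Let $q^{40}\le u\le m'\le u^2$. Suppose the current matrix, split into $m'\times m'$ blocks, has all block norms at most $u^{-3/8}$. Conjugate it by $(H_{m'}\operatorname{diag}(\sigma))\otimes I$, and split the result into $u\times u$ blocks.

Each new block has the form $X^TBMBY$. Here $X^T$ and $Y^T$ each consist of $m'/u$ rows of $H_{m'}$, tensored with $I$. Thus $X,Y$ are contractions with $\|X_i\|=\|Y_i\|=u^{-1/2}$.

Take $k=2\lceil32q/\ln u\rceil$, use $2k$-wise independent signs, and apply Lemma 1 and (3) with $t=u^{1/16}$. Except with probability $u^2ne^{-4q}\le e^{-3q}$, every new block has norm at most
$$Cq\,u^{1/16}u^{-3/8}\le u^{-1/4}.$$
The cost is $O(k\log m')=O(q)$ bits and $O(n\log m')$ time.

**Step 3: Iteration.** Choose $J$ with $m^{2^J}\le n<m^{2^{J+1}}$. Apply Step 2 with $m'=n$ and $u=m^{2^J}$. Then apply it with $m'=u^2$ for $u=m^{2^{J-1}},\dots,m$. The hypothesis persists because $(u^2)^{-1/4}\le u^{-3/8}$. There are $O(\log q)$ steps, and their times sum geometrically. ∎

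**Lemma 4.** *Let $q^{40}\le m\le n$. There is a random orthogonal $W$, with the same law as $W^T$, seed $O(q\log q)$ and time $O(n\log n)$, such that*
$$\Pr\big(\|X^TWMW^TX\|>m^{-1/16}\big)\le e^{-q}$$
*for every symmetric traceless contraction $M$ and every contraction $X$ of rank at most $n/m$.*

*Proof.* Let $W=F_1^TBF_2$, where $F_1,F_2$ are independent copies from Lemma 3. The $m$ block signs of $B$ are $2k$-wise independent, with $k=2\lceil64q/\ln m\rceil$.

Let $P$ project onto the range of $X$. Apply Lemma 3 to $F_1$ with the matrix $P-(\operatorname{tr}P/n)I$, and to $F_2$ with $M$. Except with probability $2e^{-2q}$,
$$\|(F_1X)_i\|^2\le m^{-1}+m^{-1/4},\qquad\|(F_2MF_2^T)_{ij}\|\le m^{-1/4}.$$
Lemma 1 and (3), with $t=m^{1/32}$, then bound the norm by $Cq\,m^{1/32-1/8}\le m^{-1/16}$. This last step fails with probability at most $ne^{-4q}$. ∎

### A.5 Counting outliers

In A.5 and A.6 we assume $d\ge\exp(C_1h^2)$, for a sufficiently large absolute constant $C_1$. Let $m$ be the least power of two with $m\ge m_*^{16}$. Then $m\le d$.

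**Lemma 5.** *Let $2d\le n\le m_*d$ and $\beta=d/n$. There is a random orthogonal $S$, called a scrambler, with seed $O(qh)$ and time $O(n\log n)$. For fixed contractions $X,Y\in\mathbb R^{n\times d}$, each of the following holds except with probability $e^{-q}$.*

*(a) At most $n/m$ singular values of $X^TSY$ exceed $3\sqrt\beta$.*

*(b) If $X$ or $Y$ has rank at most $n/m$, then $\|X^TSY\|\le2\sqrt\beta$.*

*Proof.* Both properties survive multiplication by an independent orthogonal matrix on either side. It suffices to construct one factor for each property.

**Step 1: Property (b).** Take $W$ from Lemma 4. By symmetry, assume that $X$ has rank at most $n/m$. Let $Q$ be a rank-$d$ projection whose range contains that of $Y$. Lemma 4 with $M=Q-\beta I$ gives
$$\|X^TWY\|^2\le\|X^TWQW^TX\|\le\beta+m^{-1/16}\le2\beta .$$

**Step 2: A small trace.** Choose the least $j$ with $5^j\ge2m$, so that $j=O(h)$. Put
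$$k=2j\lceil24q/\ln n\rceil,\qquad l=2\lceil4q/\ln n\rceil .$$
The second factor is $E_1^TBE_2$. Here $E_1,E_2$ come from Lemma 2 with this $k$, and $B$ has $n$ signs that are $2jl$-wise independent. The seed has $O(qh)$ bits.

Let $P,Q$ be rank-$d$ projections whose ranges contain those of $X,Y$. Put
$$A=E_1(P-\beta I)E_1^T,\qquad A'=E_2(Q-\beta I)E_2^T .$$
By Lemma 2 with $t=n^{1/(16j)}$, their entries are at most $\kappa/\sqrt n$, where $\kappa=3kt$, except with probability $2n^2e^{-3q}$. Condition on such $E_1,E_2$, and let $f=\operatorname{tr}(ABA'B)^j$.

A term of $f^l$ has $2jl$ indices, each carrying one sign, and $2jl$ matrix entries. Its mean vanishes unless the indices can be paired into equal values. There are at most $(2jl)^{jl}n^{jl}$ such tuples. Therefore
$$[f]_l\le(2jl\kappa^2)^j=(18jlk^2)^j\,n^{1/8}\le n^{1/4},$$
because $(18jlk^2)^j=e^{O(h^2)}$. Markov's inequality gives $|f|\le\sqrt n$, except with probability $n^{-l/4}\le e^{-2q}$.

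**Step 3: From the trace to singular values.** Let $c_1,\dots,c_d$ be the squared cosines of the principal angles between the ranges of $E_1PE_1^T$ and $BE_2QE_2^TB$. They are the $d$ largest squared singular values of $PE_1^TBE_2Q$. They therefore dominate the squared singular values of $X^TE_1^TBE_2Y$.

Since $2d\le n$, the space splits into $d$ orthogonal invariant planes, on which both projections have rank one, and a complement on which both vanish. Put $v=\beta(1-\beta)$. On the $i$th plane, $ABA'B$ has trace $c_i-2v$ and determinant $v^2$. Its contribution to $f$ is
$$v^j(z^j+z^{-j}),\qquad\text{where }z+z^{-1}=c_i/v-2\ge-2 .$$
This is always at least $-2v^j$. It is at least $(5v)^j$ if $c_i>9\beta$. The complement contributes $(n-2d)\beta^{2j}\ge0$.

Finally, $v^{-j}\le(2m_*)^j\le\sqrt n$. So the number of $i$ with $c_i>9\beta$ is at most
$$5^{-j}(2d+v^{-j}f)\le2n\,5^{-j}\le n/m .\qquad∎$$

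### A.6 Diluting outliers

Call a random orthogonal $U$ on $\mathbb R^n$ a *$(\lambda,\pi)$-mixer* if $\Pr(\|X^TUY\|>\lambda)\le\pi$ for all fixed contractions $X,Y\in\mathbb R^{n\times d}$. Given independent scramblers $S_1,S_2,S'_1,S'_2$, also independent of $U$, define the orthogonal matrix
$$U^+=\operatorname{diag}(S_1,S_2)\,(H_2\otimes U)\,\operatorname{diag}(S'_1,S'_2).$$
All four blocks use the same sample of $U$, so the seed grows by only $O(qh)$ bits.

**Lemma 6.** *Let $2d\le n\le m_*d$, and let $U$ be a $(\lambda,\pi)$-mixer on $\mathbb R^n$. Suppose the upper and lower halves of $X,Y\in\mathbb R^{2n\times d}$ are contractions. Then, except with probability $4\pi+16e^{-q}$,*
$$\|X^TU^+Y\|\le\tfrac34\lambda+300\sqrt{d/n}.$$

*Proof.* **Step 1: Isolating the outliers.** Put $\beta=d/n$ and $\tau=100\sqrt\beta$. We have
$$X^TU^+Y=\frac1{\sqrt2}\sum_{\alpha\in\{1,2\}^2}\pm T_\alpha,\qquad T_{(a,b)}=X_a^TS_aUS'_bY_b .$$
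Conditioning on the scramblers shows that all $\|T_\alpha\|\le\lambda$, except with probability $4\pi$.

Let $P_\alpha$ and $Q_\alpha$ project onto the left and right singular vectors of $T_\alpha$ with singular value above $\tau$. By Lemma 5(a), all these projections have rank at most $n/m$, except with probability $4e^{-q}$.

**Step 2: The outlier spaces are almost orthogonal.** Let $\alpha\ne\alpha'$. Then $T_{\alpha'}$ contains a scrambler that does not occur in $T_\alpha$. Condition on everything else, including $U$. This fixes $P_\alpha$ and $Q_\alpha$. If their rank is at most $n/m$, Lemma 5(b) gives
$$\|P_\alpha T_{\alpha'}\|\le2\sqrt\beta,\qquad\|T_{\alpha'}Q_\alpha\|\le2\sqrt\beta,$$
except with probability $2e^{-q}$.

Since $T_{\alpha'}T_{\alpha'}^T\succeq\tau^2P_{\alpha'}$, we obtain $\|P_\alpha P_{\alpha'}\|\le1/50$. In the same way, $\|Q_\alpha Q_{\alpha'}\|\le1/50$. The six unordered pairs cost $12e^{-q}$ in total.

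**Step 3: Summing.** Let $\mathcal P$ and $\mathcal Q$ be the block rows formed by the four $P_\alpha$ and the four $Q_\alpha$. Their Gram matrices give $\|\mathcal P\|^2,\|\mathcal Q\|^2\le1+3/50$. Hence
$$\Big\|\sum_\alpha\pm P_\alpha T_\alpha Q_\alpha\Big\|=\|\mathcal P\operatorname{diag}(\pm T_\alpha)\mathcal Q^T\|\le1.06\,\lambda .$$
Each remainder $T_\alpha-P_\alpha T_\alpha Q_\alpha$ has norm at most $\tau$. The total is at most $(1.06\lambda+4\tau)/\sqrt2$, which proves the claim. ∎

**Lemma 7.** *For $2^{42}d\le n\le m_*d$ there is a $\big(2^{21}\sqrt{d/n},\,O(n^2e^{-q})\big)$-mixer $U_n$ with seed $O(qh^2)$ and time $O(hn\log n)$.*

*Proof.* **Step 1: Constant error.** Start with the identity in dimension $n/2^{12}$ and apply Lemma 6 twelve times. This gives a mixer $U'$ on $\mathbb R^n$ with error at most
$$(3/4)^{12}+1200\cdot2^6\sqrt{d/n}<1/10 .$$
It has failure probability $O(e^{-q})$, seed $O(qh)$ and time $O(n\log n)$.

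**Step 2: Balancing the halves.** Put $J=(H_2\otimes I)\operatorname{diag}(I,U')$. For a contraction $Y\in\mathbb R^{2n\times d}$, the halves of $JY$ are $(Y_1\pm U'Y_2)/\sqrt2$. Their Gram matrices are
$$\tfrac12Y^TY\pm\tfrac12\big(Y_1^TU'Y_2+Y_2^TU'^TY_1\big).$$
So both halves have norm at most $\sqrt{0.6}$, except with probability $O(e^{-q})$.

**Step 3: The recursion.** At $n=2^{42}d$, take $U_n=I$. Given $U_n$, let $U_{2n}=J_1^TU_n^+J_2$, where $J_1,J_2$ are fresh copies of $J$. Condition on $J_1,J_2$, and apply Lemma 6 to $J_1X/\sqrt{0.6}$ and $J_2Y/\sqrt{0.6}$. The error is at most
$$0.6\big(\tfrac34\,2^{21}+300\big)\sqrt{d/n}\le2^{21}\sqrt{d/(2n)} .$$

The failure probabilities satisfy $\pi_{2n}\le4\pi_n+O(e^{-q})$. The times satisfy $T(2n)\le2T(n)+O(n\log n)$. There are $O(h)$ levels, and each adds $O(qh)$ bits. ∎

### A.7 Subspaces of small dimension

For small $d$, we can afford bounded independence directly.

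**Lemma 8.** *For $D\le n\le N_0$ there is a lookup-free $\Psi\in\mathbb R^{D\times n}$ satisfying (2) with error $C\sqrt{d/D}$ and failure probability $\delta/4$. It has seed $O(q\log n)$ and time $O(nq^9)$.*

*Proof.* Let $s=\min\{D,2^{\lceil8\log_2q\rceil}\}$ and $b=D/s$. Define
$$\Psi=s^{-1/2}\operatorname{diag}(G_1,\dots,G_b)\,HB_2HB_1,$$
where each $G_t$ is an $s\times(n/b)$ sign matrix. Put $k=2\lceil\ln(4d/\delta)\rceil$, so that $k\le\min\{Cd,q\}$. Use three $2k$-wise independent sign vectors: one for $B_1$, one for $B_2$, and one for all the $G_t$. The costs are as stated. By (3), it suffices to prove for independent signs that
$$[\Delta]_k\le C\sqrt{d/D},\qquad\Delta=V^T\Psi^T\Psi V-I .$$

**Step 1: Rows.** Put $V'=HB_1V$ and $Y=HB_2V'$. Let $Y_1,\dots,Y_b$ be the row blocks of $Y$, and set
$$\alpha=s^{-1/2}\max_t\|Y_t\|_F,\qquad\omega=s^{-1/2}\max_t\|Y_t\| .$$
The norm of a row of $V'$ is convex and $n^{-1/2}$-Lipschitz in the signs, with mean at most $\sqrt{d/n}$. By (T1), the largest row norm $\rho$ satisfies $[\rho]_{2k}\le C\sqrt{(d+q)/n}$. The same holds for $Y$, so $[\alpha]_{2k}\le C\sqrt{(d+q)/D}$.

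**Step 2: The case $b=1$ or $d\le q^4$.** If $b=1$, then $\omega=D^{-1/2}$. Otherwise $s\ge q^8$. Given $B_1$ and a unit vector $x$, the function $\|Y_tx\|_2$ is convex and $\rho$-Lipschitz in the signs of $B_2$, with mean at most $b^{-1/2}$. A $1/2$-net of size $5^d$ and (T1) give
$$[\max_t\|Y_t\|]_{2k}\le Cb^{-1/2}+C(d+q)/\sqrt n\le Cb^{-1/2}.$$
In both cases $[\omega]_{2k}\le C/\sqrt D$.

Given $Y$, the quantity $\|\Psi Vx\|_2^2$ is a positive semidefinite quadratic form in the entries of the $G_t$. Its matrix has trace one and norm at most $\omega^2$, hence Frobenius norm at most $\omega$. By (T2) and a $1/4$-net, the conditional value of $[\Delta]_k$ is at most $C(\sqrt d\,\omega+d\omega^2)$. This proves the claim in this case.

**Step 3: The case $b>1$ and $d>q^4$.** Inequality (4), with blocks of size one, gives
$$[\max_t\|Y_t\|]_{2k}\le C\sqrt q\,\big(b^{-1/2}+\sqrt{d/n}\big).$$
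Consequently $y=\alpha+q^{3/2}\omega$ satisfies $[y]_{2k}\le C\sqrt{d/D}$.

Condition on $Y$. Let $\Gamma,\Gamma'$ be independent copies of $s^{-1/2}\operatorname{diag}(G_t)Y$, with Gaussian entries in place of the signs. By (T3) and Jensen's inequality, $[\Delta]_k\le C[\Gamma^T\Gamma']_k$.

The rows of $\Gamma$ are independent, and
$$\mathbb E\Gamma^T\Gamma=I,\qquad\|\mathbb E\Gamma\Gamma^T\|=\alpha^2,\qquad v(\Gamma)=\omega .$$
So (T5) gives $[\Gamma']_k\le C(1+y)$. By (T1), the largest row norm $\rho'$ of $\Gamma'$ satisfies $[\rho']_k\le Cy$.

Given $\Gamma'$, the matrix $Z=\Gamma^T\Gamma'$ is Gaussian, with
$$\varsigma(Z)\le\max\{\alpha\|\Gamma'\|,\rho'\},\qquad v(Z)\le\omega\|\Gamma'\| .$$
Another application of (T5) yields $[\Delta]_k\le Cy(1+y)$. Now average over $Y$. ∎

### A.8 Assembling the sketch: Theorem 2

We compose independent stages, applying each guarantee to the image of the subspace under the earlier stages.

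**Step 1: From $N$ to at most $N_0$.** If $N>N_0$, apply $\Phi_0=\sqrt{N/N_0}\,R_{N_0}HB_2HB_1$ with four-wise independent signs. This costs $O(\log N)$ bits. For a unit vector $x$ and $u=HB_1x$, we have $\mathbb Eu_i^4\le3/N^2$. Hence
$$\mathbb E\big(\|\Phi_0x\|_2^2-1\big)^2=2\sum_{i\ne j,\ i\equiv j\ (\mathrm{mod}\ N_0)}\mathbb Eu_i^2u_j^2\le6/N_0 .$$
By polarization, $\mathbb E\|V^T\Phi_0^T\Phi_0V-I\|_F^2\le6d^2/N_0$. So the error is at most $\varepsilon/10$, except with probability $\delta/4$.

**Step 2: Down to at most $m_*d$.** While the current dimension $n$ exceeds $m_*d$, take $W$ from Lemma 4 with $m=n/d$. Let $r$ be the largest power of two at most $(n/d)^{1/32}$, and apply $\sqrt r\,R_{n/r}W^T$. Lemma 4 with $M=R_{n/r}^TR_{n/r}-I/r$ bounds the error by $(n/d)^{-1/32}$.

These errors sum to at most $Cm_*^{-1/32}\le\varepsilon/10$. Since $r\ge(n/d)^{1/64}$, there are $O(\log q)$ stages. They use $O(q\log^2q)$ bits and $O(N\log N)$ time. Let $n_1\le\min\{N,m_*d\}$ be the resulting dimension. If $n_1\le D$, stop.

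**Step 3: Down to $D$.** If $d<\exp(C_1h^2)$, apply Lemma 8. Its seed has $O(q\log n_1)=O(qh^2)$ bits.

Otherwise apply $(x_1,x_2)\mapsto x_1+U_nx_2$ for $n=n_1/2,n_1/4,\dots,D$, with an independent mixer from Lemma 7 at each stage. For an orthonormal basis with halves $V_1,V_2$, the error of one stage is at most $2\|V_1^TU_nV_2\|\le2^{22}\sqrt{d/n}$. These errors sum to at most $2^{24}\sqrt{d/D}$. There are $O(h)$ stages, which use $O(qh^3)$ bits and $O(hn_1\log n_1)$ time.

In either case, the error is at most $\varepsilon/10$ for large $C_0$.

**Step 4: Totals.** The errors sum to at most $3\varepsilon/10$, so the composition preserves squared norms up to $1\pm\varepsilon$. The failure probability is at most $\delta/2+O(N_0^2e^{-q})\le\delta$. The seed has $O(\log N+qh^3)$ bits, and the time is $O(N\log N+n_1q^9)$.

The enlargement in A.3 multiplied $d$ by $O(L)$, which gives the stated time bound. All factors are lookup-free, and their transposes have the same cost. ∎

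### A.9 The lower bound: Theorem 3

Let $\Phi_1,\dots,\Phi_M$ be the matrices for the $M=2^s$ seeds. They have no common nonzero kernel vector, so $MD\ge N$.

Choose unit vectors $x_i\in\ker\Phi_i$. A $d$-dimensional subspace containing $\min\{d,M\}$ of them fails for at least that many seeds. Hence $M\ge d/\delta$.

Finally, let $x=\sum_it_ix_i$, with the $t_i$ independent and uniform on $\{-1,0,1\}$. As a function of $t_i$, the quantity $\|\Phi_ix\|_2^2-\|x\|_2^2$ is a quadratic with leading coefficient $-1$. Its absolute value is therefore at least $1/2$ at one of these three points. By averaging, some $x$ has error at least $1/2$ for at least a third of the seeds. Since $\|x\|_2\le M$ and $\delta<1/3$, we conclude that $\varepsilon M^2\ge1/2$. ∎
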